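# Spherical Representations Correct Label Noise from Linearly Many Samples, up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2025) argue that a self-supervised linear representation overcomes instance-dependent label noise while supervised logistic regression does not. Their theorem treats one planar distribution and one noise function. We prove a separation for arbitrary label noise and log-concave classes of arbitrary covariance. We assume that some unknown affine function predicts the true label with root mean squared error $\sigma$, and that an adversary flips at most a fraction $r$ of each class. If $1-2r\ge C\sqrt\sigma$, a linear encoder trained with a label-free sphere term recovers the true classes in polynomial time from $O(d/(1-2r)^4)$ samples. Its error is at most the best clean-label hinge loss plus $\tilde O(d/n)$. The result extends to any fixed number of classes. A statistical query lower bound matches the noise threshold up to a constant and the sample size up to a logarithm. In this sense, the largest noise rate that can be corrected efficiently from linearly many samples is $1/2-\Theta(\sqrt\sigma)$.

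## 1 Introduction

Label noise is most harmful when it depends on the input, because the wrong labels then form a pattern that a classifier can learn. Collecting more data does not remove this pattern. Self-supervised learning (SSL) offers a remedy, since its loss terms do not involve the labels.

Theorem 3.1 of Xu et al. (2025) formalizes this idea for two uniform rectangles. The true label depends on one coordinate and the noisy label on the other. Logistic regression has limiting accuracy $9/16$. Their linear SSL objective keeps the top principal component and does much better. The argument needs the discriminative direction to have the largest variance, and it needs the noise to be independent of that coordinate within each class.

We remove both requirements for compact classes. The classes may be spread arbitrarily along nuisance directions, and the labels may be corrupted after the sample is seen. This problem is difficult when the sample size is proportional to the dimension. Supervised training follows the noise, and efficient clustering without labels is believed to need about $d^2$ samples, even for Gaussians (Davis et al., 2021).

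Our encoder is penalized for mapping inputs away from the unit sphere. An affine image of a log-concave class can stay near a sphere only if each of its coordinates is nearly constant. The penalty thus prevents the encoder from following the noise inside a class, and the noisy labels serve to push different classes apart. We make three contributions.

- We prove the separation from supervised logistic regression for all sufficiently compact log-concave classes. The positive guarantee holds simultaneously for all admissible label noise and uses $O(d)$ samples (Theorem 3.1).
- We prove a dimension-free inequality that bounds the variance of a cluster by its sphere loss (Proposition 4.1).
- We extend the negative half of the separation from logistic regression to all efficient statistical query algorithms. Beyond our threshold, they cannot improve on the noisy labels at this sample size (Theorem 6.1).

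## 2 Related Work

**Learning with Noisy Labels.** Under log-concave inputs, efficient learners achieve error proportional to the adversarial noise rate (Awasthi et al., 2017; Diakonikolas et al., 2026). Talwar (2020) obtains error far below the noise rate from $\tilde O(d)$ samples, for log-concave mixtures with a margin and a small constant noise rate. Shen (2025) and Adhikari & Zeng (2026) also allow corrupted inputs, at rates $2^{-32}$ and, for $K$ classes, $2^{-12}K^{-2}$. These three results compare the margin with the spread of the clusters in every direction. We corrupt only labels and assume one cluster per class, but we need compactness only in the discriminative directions and allow rates near $1/2$.

**Label-free Learning.** Affine-invariant methods with polynomial sample size are known for Gaussian mixtures (Brubaker & Vempala, 2008) and for symmetric log-concave products with a band removed (Cao & Vempala, 2023). Wang et al. (2020) use a nearly linear sample for elliptical clusters with positive excess kurtosis. Davis et al. (2021) give evidence for a $d^2$ barrier in the Gaussian case.

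Our objective borrows several ideas. Representations on a sphere are studied by Wang & Isola (2020). A semidefinite relaxation that pushes a projection toward $\pm1$ appears in Flammarion et al. (2017). Lifting with an $\ell_1$ loss comes from phase retrieval (Candès & Li, 2014), as does maximizing correlation with a rough initial guess (Bahmani & Romberg, 2017).

**Noisy Labels with SSL.** The closest work is Xu et al. (2025). Xue et al. (2022) analyze linear heads on contrastive features, for nearly uniform augmentation graphs and randomly flipped labels. Frei et al. (2022) show that self-training improves a sufficiently accurate initial classifier on rotationally symmetric mixtures. Our second stage is also a form of self-training. To our knowledge, neither the guarantee at linear sample size nor the threshold $\sqrt\sigma$ was known.

## 3 Analysis of Spherical Representations with Noisy Labels

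Let $(x_i,y_i)_{i\le n}$ be independent copies of $(x,y)\in\mathbb R^d\times[K]$. Class $k$ has probability $w_k\ge w$, and its law $P_k$ has a log-concave density. We write $\mathbb E_k$ for expectation under $P_k$, and hats denote sample quantities.

We call the classes **$\sigma$-compact** if, for every $s\in\{\pm1\}^K$, some affine $g_s$ satisfies
$$\mathbb E(g_s(x)-s_y)^2\le\sigma^2 .$$
For two balanced classes with means $\pm\mu$ and covariance $\Sigma$, one can take $\sigma^2=1/(1+\mu^\top\Sigma^{-1}\mu)$. This can be small even when $\operatorname{Tr}\Sigma$ is much larger than $\|\mu\|^2$.

Let $\hat p_{kl}$ be the fraction of class-$k$ sample points with noisy label $\tilde y=l$. A labelling is **$\gamma$-admissible** if $\hat p_{kk}-\hat p_{kl}\ge\gamma$ for all $k\ne l$. For $K=2$, this allows any fraction $r\le(1-\gamma)/2$ of each class to be flipped.

A *family* $g$ consists of affine functions $g_{kl}=-g_{lk}$ for $k\neq l$. It predicts $\arg\max_k\min_{l\ne k}g_{kl}(x)$. Fix $\rho\in(0,1/2]$. Our benchmark is the best hinge loss on clean labels,
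$$\tau=\min_{g:\ \mathbb Eg_{kl}^2\le1}\ \mathbb E\sum_{l\ne y}\big(1-g_{yl}(x)/\rho\big)_+ .$$
It vanishes when the classes have margin $\rho$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $w$ and $\rho$. For a confidence level $\delta$, put
$$\varepsilon_n=\frac{d\log(en/d)+\log(1/\delta)}{n}.$$

The learner has three stages.

**Representation.** For each pair $k<l$, let $t=\mathbf 1[\tilde y=k]-\mathbf 1[\tilde y=l]$. Over affine encoders $f:\mathbb R^d\to\mathbb R^{d+2}$, minimize
$$\mathcal L(f)=-\hat{\mathbb E}[t\,f_1(x)]+\lambda\,\hat{\mathbb E}\big|\|f(x)\|^2-1\big| \tag{1}$$
to within $1/\lambda$. Set $g_{kl}=f_1$, and let $z_0$ be the classifier of this family.

With $\bar x=(1,x)$, we can write $f_1=a^\top\bar x$ and $\|f\|^2=\bar x^\top A\bar x$. The attainable pairs are exactly those with $A\succeq aa^\top$. Hence (1) is a semidefinite program.

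**Refinement.** Given a classifier $z$, minimize the convex function
$$\hat H_z(g)=\hat{\mathbb E}\sum_{l\ne z(x)}\big(1-g_{z(x)l}(x)/\rho\big)_+\quad\text{subject to}\quad\hat{\mathbb E}g_{kl}^2\le4 \tag{2}$$
to within $1/n$, and replace $z$ by the classifier of the solution. Starting from $z_0$, repeat this $T=\lceil\log_2n\rceil+1$ times to obtain $z_T$. This stage uses no labels.

**Linear probe.** Freeze the one-hot encoding of $z_T(x)$. Train a linear head without bias on the noisy labels by gradient descent on the multiclass logistic loss. Start at zero and take any positive number of steps of size at most one. Call the resulting classifier $h$.

All three stages use the same sample and run in polynomial time.

**Theorem 3.1.** *There is $\Lambda=\Lambda(w,\rho)$ with the following property. Let the classes be $\sigma$-compact, let $\gamma\in(0,1]$ and $\delta\in(0,1/3]$, and suppose that*
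$$\gamma\ge\Lambda\sqrt\sigma,\qquad n\ge\Lambda^4\,\frac{d+\log^2(1/\delta)}{\gamma^4}. \tag{3}$$

*(a) If $K=2$, $d\ge2$ and $\gamma\le1/4$, there is a deterministic noise function for which the following holds with probability at least $1-\delta$. The noisy labels are $\gamma$-admissible, and the limiting classifier $h_{\rm SL}$ of gradient descent for logistic regression on the inputs satisfies*
$$\Pr[h_{\rm SL}(x)=y]\le\tfrac12+\gamma+C\varepsilon_n .$$

*(b) Take $\lambda=\Lambda/\gamma$. With probability at least $1-\delta$, simultaneously for all $\gamma$-admissible labellings,*
$$\Pr[h(x)=y]\ge1-\tau-\varepsilon_n .$$
*Moreover, $\tau\le Ce^{-c/\sigma}$.*

*(c) If in addition $\tau=0$ and the classes have bounded supports, then for large $n$ the accuracy in (b) is exactly $1$ with probability at least $1-e^{-c'n}$. Here $c'>0$ may depend on the distribution and on $\gamma$.*

**Remark.** Taking $\gamma=1/16$ gives the value $9/16$ of Xu et al. for every sufficiently compact log-concave pair. This includes their rectangles after a large enough shift along the discriminative axis, with any rescaling of the other axis. For classes $\mathcal N(\pm\mu,\Sigma)$ with $\Delta^2=\mu^\top\Sigma^{-1}\mu\to\infty$, the Fisher discriminant gives $\tau\le\exp(-((1-\rho)^2-o(1))\Delta^2/2)$. A small $\rho$ therefore approaches the Bayes exponent.

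**Remark (scope).** Our learner uses the noisy labels in the first term of (1), so it is not pure pretraining. Section 6 shows why labels are needed at this sample size. The theorem also does not cover the unshifted rectangles, which touch.

Some compactness is necessary for a guarantee against all noise. Let $x$ be uniform on $[-1,1]^2$, and let $\tilde y$ be the sign of a random coordinate. This is a rate-$1/4$ corruption of both $\operatorname{sign}x_1$ and $\operatorname{sign}x_2$, so no learner has expected accuracy above $3/4$ for both targets.

For the unshifted rectangles, the limit $1$ stated by Xu et al. also needs a correction. Their proof uses $x=y(\zeta,\xi)$ with $\zeta\sim\mathcal U[0,4]$ and $\xi\sim\mathcal U[-7/4,9/4]$, and it drops the term $\mathbb E[\zeta\xi]=1/2$. The top eigenvector is proportional to $(8,1)$, so the limiting error is at least $\Pr[8\zeta+\xi<0]=49/4096$.

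## 4 Why the Sphere Term Works

We first relate the label-free term of (1) to the variance of a cluster. Write $\ell(f)=\min\{|\|f(x)\|^2-1|,1\}$.

**Proposition 4.1.** *Let $x$ have a log-concave density, and let $f$ be an affine map into a Euclidean space of any dimension. If $\mathbb E\ell(f)<1/9$, then $\operatorname{Var}f_1(x)\le288\,\mathbb E\ell(f)$.*

**Remark.** Replacing $t$ by its average within each true class changes $\hat{\mathbb E}[tf_1]$ by at most the largest within-class sample standard deviation of $f_1$. Thus, on a nearly spherical encoder, any instance-dependent noise acts almost like noise spread uniformly over each class. This is the uniformity that Xu et al. observe in their example. The discrepancy is of the order of the square root of the sphere loss, which explains the $\sqrt\sigma$ in (3).

Let $\alpha(z)$ be the fraction of sample points with $z(x_i)\ne y_i$. Lemma A.1 defines an event $\mathcal E$ of probability at least $1-\delta$ that does not involve the noisy labels.

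**Proposition 4.2.** *Assume (3) with $\Lambda$ large, and let $\lambda=\Lambda/\gamma$. On $\mathcal E$, every $\gamma$-admissible labelling gives $\alpha(z_0)\le C/\Lambda$, where $C$ does not depend on $\Lambda$.*

**Remark.** Although (1) has order $d^2$ parameters, the sphere term bounds the trace of $A$ in whitened coordinates. Generalization then depends on the operator norm of a random matrix, which is small once $n\gg d$.

## 5 Compact Cluster Structure and Vanishing Error

The representation stage reduces the error to a small constant. We next show that refinement contracts it. Let $\theta=\rho\sqrt w/12$.

**Lemma 5.1.** *On $\mathcal E$, let $z$ satisfy $u:=\tau+\alpha(z)+\varepsilon_n\le1$, and let $z'$ be obtained from $z$ by one round of (2). Then*
$$\Pr[z'(x)\ne y]\le Cu^{1+\theta/2},\qquad\alpha(z')\le Cu^{1+\theta/2}+C\varepsilon_n .$$

**Remark.** The hinge loss controls the mass with margin at most $\rho/2$. Log-concavity makes the mass with nonpositive margin polynomially smaller, so the exponent exceeds one.

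## 6 Limits of Efficient Learning under Label Noise

We now ask whether (3) can be relaxed. We use the statistical query (SQ) model of Feldman et al. (2017). An algorithm submits functions $\psi(x,\tilde y)\in[0,1]$. The oracle $\mathrm{VSTAT}(n)$ returns $p=\mathbb E\psi$ to within $\max\{1/n,\sqrt{p(1-p)/n}\}$, which models the precision of $n$ samples.

**Theorem 6.1.** *There are universal constants $c,C>0$ with the following property. Let $0\le\gamma\le1/10$, $0<\sigma\le1/4$, $r=(1-\gamma)/2$, $d\ge3$, $M\ge1$ and $L=\log(Md/\sigma)$. Suppose that $1\le n\le c(d/L)^{3/2}$, and that*
$$\gamma\le\sqrt\sigma/10\qquad\text{or}\qquad n\gamma^4\le cd/L .$$
*For every randomized algorithm making $M$ queries to $\mathrm{VSTAT}(n)$, there are*

- *two balanced, $\sigma$-compact, log-concave classes with $\tau=0$,*
- *a deterministic noise function that flips a fraction $r$ of each class, and*
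- *valid oracle answers,*

*for which the expected accuracy of its output is at most*
$$1-r+C(L/d)^{1/4}.$$
*This holds even if the two predicted labels may be exchanged afterwards.*

**Remark.** Fix a small $\sigma$, let $d\to\infty$, and let $M$ be polynomial in $d$. If $1-2r\ge\Lambda\sqrt\sigma$, then $O(d/(1-2r)^4)$ samples suffice, and the lower bound matches this up to a factor $\log d$. If $1-2r\le\sqrt\sigma/10$, improving on the noisy labels requires $n=\tilde\Omega(d^{3/2})$. The case $\gamma=0$ covers label-free learning, for every $\sigma\le 1/4$. The lower bound is a statement about SQ algorithms, and we do not claim it for all algorithms.

## 7 Conclusion

A label-free sphere term makes a linear encoder nearly constant on each log-concave class, and this removes the instance dependence of the noise. The resulting learner corrects arbitrary label noise up to rate $1/2-O(\sqrt\sigma)$ from linearly many samples, and an SQ lower bound matches this threshold. We have not optimized the constants or their dependence on the number of classes.

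## A Preliminaries

We use the following known facts.

**(F1)** Log-concavity is preserved by affine images and independent sums. A log-concave law satisfies $P((1-a)S+aS')\ge P(S)^{1-a}P(S')^a$ for convex sets $S,S'$ and $a\in(0,1)$. In particular, one-dimensional distribution functions are log-concave (Prékopa, 1973).

**(F2)** A real log-concave variable $X$ satisfies $\Pr[|X|>t\sqrt{\mathbb EX^2}]\le e^{1-t}$. If its standard deviation is $v>0$, its density is at most $1/v$ (Lovász & Vempala, 2007, Section 5).

**(F3)** For $m\ge p$ i.i.d. isotropic log-concave vectors in $\mathbb R^p$, we have $\|\frac1m\sum_iX_iX_i^\top-I\|_{\rm op}\le C\sqrt{p/m}$ with probability at least $1-2e^{-c\sqrt p}$, where $c,C$ are universal (Adamczak et al., 2011).

**(F4)** For a class of sets of VC dimension $V\le m$ and a sample of size $m$, with probability at least $1-\delta$ every set satisfies $P\le2\hat P+b$ and $\hat P\le2P+b$. Here $b=C(V\log(em/V)+\log(1/\delta))/m$ (Boucheron et al., 2005, Theorem 5.1).

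Let $g^*$ attain $\tau$. Put $q=1-\theta/4$ and $\kappa_n=\sqrt{(d+\log(1/\delta))/n}$.

**Lemma A.1.** *If $n\ge C(d+\log^2(1/\delta))$, the following event $\mathcal E$ has probability at least $1-\delta$. For all $k$:*

1. *$w_k/2\le\hat w_k\le2w_k$.*
2. *$\frac12\mathbb E_kg^2\le\hat{\mathbb E}_kg^2\le2\mathbb E_kg^2$ for all affine $g$.*
3. *$\mathbb E_k\ell(f)\le\hat{\mathbb E}_k\ell(f)+C\kappa_n$ for all affine $f$ with $\hat{\mathbb E}\|f\|^2\le2$.*
4. *$P_k(S)\le2\hat P_k(S)+C\varepsilon_n$ and $\hat P_k(S)\le2P_k(S)+C\varepsilon_n$ for all $S=\{g\le0\}$ with $g$ affine.*
5. *$\hat H_z(g^*)\le C(\tau+\alpha(z)+\varepsilon_n)^q$ for all classifiers $z$.*

*Proof.* Since $K\le1/w$, union bounds over classes and items only change constants. Item 1 is the Chernoff bound. For items 2–4, condition on the true labels, and let $m\ge wn/2$ be the sample size of class $k$. Item 4 is then (F4).

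*Item 2.* Let $X$ be the isotropic version of $x$ under $P_k$. Put $\phi=(1,X)$ and $Z=\|\frac1m\sum_i\phi_i\phi_i^\top-I\|_{\rm op}$. We claim that, for every integer $p\ge d$,
$$\Pr\big[Z>C(\sqrt{p/m}+p/m)\big]\le4e^{-c\sqrt p}. \tag{4}$$
For the $XX^\top$ block, append $p-d$ independent Gaussian coordinates and apply (F3). If $m<p$, first add $p-m$ further samples, which only increases $\sum_iX_iX_i^\top$. The off-diagonal block is $m^{-1/2}$ times the isotropic log-concave vector $m^{-1/2}\sum_iX_i$. The one-sample case of the preceding bound shows that this vector has squared norm at most $Cp$ with the same probability. This proves (4).

Taking $p$ of order $d+\log^2(1/\delta)$ gives $Z\le1/2$, which implies item 2. Summing (4) over $p=d,2d,3d,\dots$ also gives $\mathbb EZ\le C\sqrt{d/m}$.

*Item 3.* Write $\|f\|^2=\phi^\top A\phi$ with $A\succeq0$. Items 1 and 2 give $\operatorname{Tr}A=\mathbb E_k\|f\|^2\le8/w$. The loss $\ell$ is 1-Lipschitz in $\phi^\top A\phi$. Symmetrization and contraction, with Rademacher signs $\epsilon_i$, yield
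$$\mathbb E\sup_{A\succeq0,\ \operatorname{Tr}A\le8/w}(\mathbb E_k\ell-\hat{\mathbb E}_k\ell)\le C\,\mathbb E\Big\|\frac1m\sum_i\epsilon_i\phi_i\phi_i^\top\Big\|_{\rm op}\le C(2\mathbb EZ+m^{-1/2})\le C\sqrt{d/m}.$$
Since $0\le\ell\le1$, McDiarmid's inequality gives item 3.

*Item 5.* Define
$$U=\sum_{k\ne l}(1+|g^*_{kl}(x)|/\rho),\qquad H=\sum_{l\ne y}(1-g^*_{yl}(x)/\rho)_+\le U .$$
By (F2), $\mathbb Ee^{c_1U}\le2$ for some $c_1=c_1(w,\rho)>0$. Also,
$$\hat H_z(g^*)\le\hat{\mathbb E}H+\hat{\mathbb E}\big[U\,\mathbf 1[z(x)\ne y]\big].$$

For the first term, let $c_2=c_1(1-q)/2$. Hölder's inequality gives
$$\mathbb Ee^{c_2H}\le1+c_2\mathbb E[He^{c_2H}]\le1+c_2\tau^q\big(\mathbb E[He^{c_1H/2}]\big)^{1-q}\le1+C\tau^q .$$
The Chernoff bound then gives $\hat{\mathbb E}H\le C(\tau^q+\varepsilon_n)$.

For the second term, a fixed set $S$ of $j$ indices has $\Pr[\sum_{i\in S}U_i>a]\le2^je^{-c_1a}$. A union bound over the at most $(en/j)^j$ such sets, and over $j$, gives
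$$\sum_{i\in S}U_i\le C\big(j\log(2en/j)+\log(n/\delta)\big)\le Cn\big((j/n)^q+\varepsilon_n\big)$$
for all $S$. Adding the two bounds proves item 5. ∎

## B Proofs for Proposition 4.1 and Proposition 4.2

**Proof for Proposition 4.1**

Let $v^2=\operatorname{Var}f_1>0$, and fix $\eta$ with $9\,\mathbb E\ell(f)<\eta<1$. By Markov's inequality, $|\|f\|^2-1|\le\eta$ outside a set of probability less than $1/9$.

Let $a<b$ be the first and third quartiles of $f_1$. By (F2), $b-a\ge v/2$. The convex sets
$$S=\{f_1\le a,\ \|f\|^2\le1+\eta\},\qquad S'=\{f_1\ge b,\ \|f\|^2\le1+\eta\}$$
each have probability at least $1/4-1/9>1/9$. By (F1), so does $(S+S')/2$. This set therefore contains a point with $\|f\|^2\ge1-\eta$. Write that point as $(x+x')/2$ with $x\in S$ and $x'\in S'$. Since $f$ is affine, the parallelogram identity gives
$$1-\eta\le\frac{\|f(x)\|^2+\|f(x')\|^2}2-\frac{\|f(x)-f(x')\|^2}4\le1+\eta-\frac{v^2}{16}.$$
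Hence $v^2\le32\eta$. Now let $\eta$ decrease to $9\,\mathbb E\ell(f)$. ∎

**Proof for Proposition 4.2**

No constant in this proof depends on $\Lambda$. Condition (3) gives
$$\sigma\le\lambda^{-2},\qquad\kappa_n\le\lambda^{-2},\qquad\lambda\ge\Lambda. \tag{5}$$
Fix $k<l$ and put $b_j=\hat{\mathbb E}[t\,\mathbf 1[y=j]]=\hat w_j(\hat p_{jk}-\hat p_{jl})$. Admissibility gives $b_k\ge w\gamma/2$ and $b_l\le-w\gamma/2$. Let $s_j\in\{\pm1\}$ satisfy $s_jb_j=|b_j|$, and let $B=\sum_j|b_j|$.

*A comparison encoder.* Take $f^\circ=(g_s,0,\dots,0)$ and $D=g_s(x)-s_y$. Items 1 and 2 of Lemma A.1 give $\hat{\mathbb E}D^2\le4\sigma^2$. We have $\hat{\mathbb E}[ts_y]=B$ and $|g_s^2-1|\le2|D|+D^2$. Thus $\mathcal L(f^\circ)\le-B+C\lambda\sigma$.

Let $f$ be the computed encoder, and let $\eta=\hat{\mathbb E}|\|f\|^2-1|$. By (5),
$$B-\hat{\mathbb E}[tf_1]+\lambda\eta\le C/\lambda. \tag{6}$$

*The clusters are tight.* Since $\hat{\mathbb E}[tf_1]\le\sqrt{1+\eta}\le1+\eta/2$, inequality (6) gives $\eta\le C/\lambda$. For large $\Lambda$, item 3 therefore applies, and $\mathbb E_j\ell(f)\le2\eta/w+C\kappa_n<1/9$ for every $j$. Put $m_j=\hat{\mathbb E}_jf_1$. Item 2 and Proposition 4.1 give
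$$\hat{\mathbb E}_j(f_1-m_j)^2\le2\operatorname{Var}_jf_1\le C(\eta+\lambda^{-2}). \tag{7}$$

*The clusters are far apart.* By (7) and $|t|\le1$,
$$\hat{\mathbb E}[tf_1]\le\sum_jb_jm_j+C\sqrt\eta+C/\lambda .$$
Substituting this into (6) gives
$$\sum_j|b_j|(1-s_jm_j)+\lambda\eta\le C\sqrt\eta+C/\lambda .$$
Since $m_j^2\le\hat{\mathbb E}_j\|f\|^2\le1+2\eta/w$, every factor $1-s_jm_j$ is at least $-\eta/w$. Also $B\le1$ and $\eta\le\sqrt\eta$. Consequently, each $j$ satisfies
$$|b_j|(1-s_jm_j)\le C\sqrt\eta-\lambda\eta+C/\lambda\le C'/\lambda=C'\gamma/\Lambda .$$

For $j\in\{k,l\}$ we have $|b_j|\ge w\gamma/2$, so $s_jm_j\ge1/2$ when $\Lambda$ is large. Chebyshev's inequality and (7) now give $\hat P_k(g_{kl}\le0)+\hat P_l(g_{lk}\le0)\le C/\Lambda$.

A point of class $k$ is classified correctly whenever $g_{kl}(x)>0$ for all $l\ne k$. A union bound completes the proof. ∎

## C Proofs for Lemma 5.1 and Theorem 3.1

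**Proof for Lemma 5.1**

By items 1 and 2 of Lemma A.1, $g^*$ is feasible in (2). By item 5, the computed family $g$ has $\hat H_z(g)\le Cu^q$.

Fix $k\ne l$. A sample point with $z(x)=y=k$ and $g_{kl}(x)\le\rho/2$ has loss at least $1/2$. Hence
$$\hat w_k\hat P_k(g_{kl}\le\rho/2)\le2\hat H_z(g)+\alpha(z).$$
Let $\Psi(a)=P_k(g_{kl}\le a)$. Item 4 gives
$$\Psi(\rho/2)\le Cu^q. \tag{8}$$

Feasibility gives $\mathbb E_kg_{kl}^2\le16/w$, so $\Psi(R)\ge1/2$ for $R=6/\sqrt w$. Since $\rho/2=\theta R$, fact (F1) gives $\Psi(\rho/2)\ge\Psi(0)^{1-\theta}\Psi(R)^\theta$. Therefore
$$\Psi(0)\le Cu^{q/(1-\theta)}\le Cu^{1+\theta/2}.$$
Summing over pairs proves the first bound. Applying item 4 before summing proves the second. ∎

**Proof for Theorem 3.1**

*Part (b).* We first bound $\tau$. For $k<l$, choose $s$ with $s_k=1$ and $s_l=-1$. Let $g_{kl}$ be the $L^2$ projection of $s_y$ onto the affine functions. Then $\mathbb Eg_{kl}^2\le1$, and $D=g_{kl}-s_y$ has $\mathbb E_jD^2\le\sigma^2/w$ for every $j$. On classes $k$ and $l$, the hinge loss of this pair is at most $\rho^{-1}|D|\,\mathbf 1[|D|\ge1/2]$. Fact (F2) gives $\tau\le Ce^{-c/\sigma}\le C\sigma$. Since $\varepsilon_n\le C\kappa_n$, it follows from (5) that
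$$\tau+\varepsilon_n\le C\gamma^2/\Lambda^2. \tag{9}$$

Work on $\mathcal E$, and let $u_j=\tau+\alpha(z_j)+\varepsilon_n$. As long as $u_j\le1$, Lemma 5.1 gives
$$u_{j+1}\le\tau+C_1\varepsilon_n+C_1u_j^{1+\theta/2}.$$
Choose $u_*\le1$ with $C_1u_*^{\theta/2}\le1/2$. For large $\Lambda$, Proposition 4.2 and (9) give $u_0\le u_*$ and $\tau+C_1\varepsilon_n\le u_*/2$. By induction, $u_j\le u_*$ and $u_j\le2(\tau+C_1\varepsilon_n)+2^{-j}$ for all $j$. Thus $u_{T-1}$ and $u_T$ are at most $C(\tau+\varepsilon_n)$. For large $\Lambda$, Lemma 5.1 and (9) give
$$\Pr[z_T(x)\ne y]\le C(\tau+\varepsilon_n)^{1+\theta/2}\le\tau+\varepsilon_n,\qquad\alpha(z_T)<w\gamma/2 .$$

It remains to show that $h=z_T$. In the cell $\{z_T=k\}$, the count of noisy label $k$ exceeds that of any $l\ne k$ by at least $n(\gamma\hat w_k-\alpha(z_T))>0$. Let $a$ be the difference between logits $k$ and $l$ on this cell. Initially $a=0$. When $a\ge0$, the two softmax probabilities differ by at most $\tanh(a/2)\le a/2$. A gradient step of size at most one therefore produces a difference strictly greater than $a/2$. So the head predicts $k$ on this cell after every step.

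*Part (c).* Take $\delta=e^{-c'n}$ with $c'$ small. The term $\log^2(1/\delta)$ was needed only for item 2 of Lemma A.1. For a fixed distribution with bounded support, that item fails with exponentially small probability, by Hoeffding's inequality applied to each entry of $\phi\phi^\top$. For small $c'$ and large $n$, (5) holds and $\varepsilon_n$ is below any prescribed constant. The proof of (b) then applies, and (8) gives $P_k(g_{kl}\le\rho/2)\le C\varepsilon_n^q$ for the final family.

Affine functions with $\mathbb E_kg^2\le16/w$ have a common Lipschitz constant. If such a function is nonpositive at a point of the support of $P_k$, it is at most $\rho/2$ on a ball of fixed radius around that point. By compactness of the support, all these balls have mass at least some $p_0>0$. Once $C\varepsilon_n^q<p_0$, every $g_{kl}$ is positive on the support of $P_k$, and the error is zero.

*Part (a).* Put $r=1/2-\gamma$. For large $\Lambda$, we have $\sigma^2/w<1/4\le r$. By Chebyshev's inequality, the sign of $g_{(1,-1)}$ has error less than $r$ on each class. Write this classifier as $\operatorname{sign}(v_0^\top x-b_0)$ with $\|v_0\|=1$.

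For a unit vector $v$, let $b(v)$ be the $r$-quantile of $v^\top x$ under $P_1$, and put $F(v)=P_2(v^\top x>b(v))$. The quantile is unique by log-concavity, so $b$ and $F$ are continuous. Both $b(v_0)$ and $-b(-v_0)$ are at least $b_0$. Hence $F(v_0)<r$ and $F(-v_0)>1-r>r$. The sphere is connected, so $F(v)=r$ for some $v$.

Set $\tilde y=1$ if $v^\top x>b(v)$, and $\tilde y=2$ otherwise. This flips a fraction $r$ of each class. By Hoeffding's inequality and (3), the sample is $\gamma$-admissible with probability at least $1-\delta/2$.

The noisy sample is linearly separable. Gradient descent on the logistic loss, with an intercept and a small step size, therefore converges in direction to its maximum-margin separator (Soudry et al., 2018). Apply (F4) to the sets on which a halfspace disagrees with $\tilde y$. With probability at least $1-\delta/2$, every separator has $\Pr[h_{\rm SL}\ne\tilde y]\le C\varepsilon_n$. Its accuracy is then at most $1-r+C\varepsilon_n$. ∎

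## D Proof for Theorem 6.1

We use the hidden-direction method of Diakonikolas et al. (2017) and the counting argument of Feldman et al. (2017). The additional step is to bend two thin clusters, keeping them log-concave, so that the first two conditional moments reveal nothing. All constants in this section are universal.

**The planar construction.** Let $\nu$ be the standard normal law conditioned on $[-1,1]$. Its first two absolute moments satisfy $\nu_1>2/5$ and $1/4<\nu_2<1$. Put $a=\gamma/\nu_1\le1/4$, and define
$$\beta=\frac{a^2}{2\sigma\nu_2}\quad\text{if }\gamma\le\sqrt\sigma/10,\qquad\beta=0\quad\text{otherwise}.$$
In both cases $\beta\le1/8$. Let $y$ be a uniform sign. Given $y$, let $(\xi,\zeta)$ have density $1+yp(\xi,\zeta)$ with respect to $\nu\otimes\nu$, where
$$p(\xi,\zeta)=a\xi+\beta\zeta(\xi^2-\nu_2).$$

This is a probability density because $p$ has mean zero and $|p|\le3/8$. Moreover,
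$$\nabla^2\log(1+yp)\preceq\frac{\|\nabla^2p\|_{\rm op}}{1+yp}\,I\preceq8\beta I\preceq I .$$
The Gaussian factor contributes $-I$, so both class densities are log-concave on the square.

Set $\tilde y=\operatorname{sign}\xi$ and $u=y+\sigma\zeta$. Each class has flip probability $(1-a\nu_1)/2=r$. Since $|u-y|\le\sigma$, the function $u$ certifies $\sigma$-compactness. The function $u/(1+\sigma)$ is bounded by one and has margin at least $3/5$, so $\tau=0$.

The marginal law of $\xi$ is $\nu$, and direct integration gives
$$\mathbb E[y\mid\xi]=\mathbb E[u\mid\xi]=a\xi,\qquad\mathbb E[u^2\mid\xi]=1+\sigma^2\nu_2+2\beta\sigma\nu_2(\xi^2-\nu_2).$$
Let $V=1+(\sigma^2-a^2)\nu_2$ and $t=(u-a\xi)/\sqrt V$. Then $|t|\le2$, and
$$\mathbb E[t\mid\xi]=0,\qquad\mathbb E[t^2\mid\xi]-1=\frac{(2\beta\sigma\nu_2-a^2)(\xi^2-\nu_2)}V. \tag{10}$$
The last expression is zero when $\gamma\le\sqrt\sigma/10$, and it is $O(\gamma^2)$ otherwise.

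**Hiding the direction.** For a unit vector $v\in\mathbb R^{d-1}$, let $x=(\xi,x')$ with $x'=tv+(I-vv^\top)G$, where $G$ is an independent standard Gaussian. Each class has a log-concave density, and $u$ is a linear function of $x$. Let $P^v$ be the law of $x$, and let $Q=\nu\otimes\mathcal N(0,I_{d-1})$. Since $\tilde y$ is a function of $x$, so is every query.

Work in $L^2(Q)$, and define
$$R_v=\frac{dP^v}{dQ},\qquad J_v=R_v\,\mathbb E[y\mid x]-a\xi .$$
The density of $t$ given $\xi$ is at most $C/\sigma$ and is supported on $[-2,2]$. Hence $\|R_v-1\|^2$ and $\|J_v\|^2$ are at most $\chi:=C/\sigma$.

Let $H_j$ be the orthonormal Hermite polynomials. Then
$$R_v-1=\sum_{j\ge1}\mathbb E[H_j(t)\mid\xi]\,H_j(v^\top x'),\qquad J_v=\sum_{j\ge1}\mathbb E[yH_j(t)\mid\xi]\,H_j(v^\top x').$$
Cramér's inequality $|H_j(t)|\le1.09\,e^{t^2/4}$ bounds all these coefficients by $3$. We also have $\langle H_i(v^\top x'),H_j(v'^\top x')\rangle=\mathbf 1[i=j](v^\top v')^j$.

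Let $N=\lceil d\chi(4nM+d)\rceil$, so that $\log N\le CL$. Random sign vectors and Hoeffding's inequality give $N$ unit vectors whose pairwise inner products are at most $\omega=C\sqrt{L/d}$ in absolute value. We may assume $\omega\ge1/d$. For small $c$, the bound $1\le n\le c(d/L)^{3/2}$ gives $\omega\le1/2$. For distinct $v,v'$ in this set, (10) and the assumptions on $n$ give
$$|\langle R_v-1,R_{v'}-1\rangle|\le C\gamma^4\omega^2\,\mathbf 1[\gamma>\sqrt\sigma/10]+18\omega^3\le\frac1{4n},\qquad|\langle J_v,J_{v'}\rangle|\le18\omega. \tag{11}$$

**Each query excludes few directions.** Fix the randomness of the algorithm, and answer each query $\psi$ with $p_0=\mathbb E_Q\psi$. Suppose that this answer is invalid for $v$. With $p_v=\mathbb E_{P^v}\psi$, this means $|p_v-p_0|>\max\{1/n,\sqrt{p_v(1-p_v)/n}\}$. Then
$$0<\operatorname{Var}_Q\psi\le p_0(1-p_0)\le p_v(1-p_v)+|p_v-p_0|\le2n(p_v-p_0)^2 .$$
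So the standardized query has inner product at least $(2n)^{-1/2}$ with one of $\pm(R_v-1)$. If this happens for $m$ directions, average the corresponding signed functions. Cauchy–Schwarz and (11) give
$$\frac1{2n}\le\frac\chi m+\frac1{4n},$$
so $m\le4n\chi$. Thus all $M$ answers are valid for all but $4nM\chi$ directions.

**The output is useful for few directions.** Let $h:\mathbb R^d\to\{\pm1\}$ be the output of this run. Under direction $v$,
$$|\mathbb E[yh(x)]|\le a\nu_1+|\langle h,J_v\rangle|=\gamma+|\langle h,J_v\rangle| .$$
If $|\langle h,J_v\rangle|>6\sqrt\omega$ for $m$ directions, the same averaging gives $36\omega\le\chi/m+18\omega$. Hence $m\le d\chi$.

For each $v$, let the oracle return $\mathbb E_Q\psi$ when this answer is valid, and the true mean otherwise. By the choice of $N$, for all but a fraction $1/d$ of the directions the algorithm outputs $h$, and $|\mathbb E[yh]|\le\gamma+6\sqrt\omega$. The better of $h$ and $-h$ has accuracy $(1+|\mathbb E[yh]|)/2$. Averaging over the randomness of the algorithm, some direction has expected accuracy at most
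$$\frac{1+\gamma}2+3\sqrt\omega+\frac1d\le1-r+C(L/d)^{1/4}.\qquad∎$$
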